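\documentclass{amsart}
\usepackage{amssymb}
\newtheorem*{thmA}{Theorem 1}
\newtheorem*{thmB}{Theorem 2}
\newtheorem*{thmC}{Theorem 3}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[A single integral for $n$-point correlations]{A single integral for $n$-point correlations in the log-gas at rational temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We write the $n$-point correlations of the infinite log-gas at rational inverse temperature $\beta=p/q$ as one $n(p+q-1)$-fold improper integral of an elementary function. This is a case of a formula, valid for every real $\beta>0$, for the microscopic limit of joint absolute moments of the characteristic polynomial, with positive exponents of the form $2(r-k\beta)$, where $r,k$ are non-negative integers. For $\beta=p/q$ we also find explicit linear differential equations of order $pq+p+q$ for the correlations at distinct points. For irrational $\beta$, no linear ordinary differential equation with polynomial coefficients holds next to a collision of two points.
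\end{abstract}

\maketitle

Fix $\beta>0$ and place $N$ particles $z_j=e^{\ii x_j/N}$, $|x_j|<\pi N$, on the unit circle according to the law
\[
\frac1{Z_N(\beta)}\prod_{j<l}|z_j-z_l|^{2\beta}\prod_j\frac{dz_j}{2\pi\ii z_j},
\qquad Z_N(\beta)=\frac{\Gamma(1+N\beta)}{\Gamma(1+\beta)^N}.
\]
This is the normalization of \cite{Ok}, so the Dyson index is $2\beta$. Averages are denoted by $\langle\cdot\rangle_{N,\beta}$. Put
\[
\Lambda(y)=\prod_j\bigl(e^{\ii y/N}-z_j\bigr),\qquad
\omega=e^{2\pi\ii\beta},\qquad A_\beta=\frac{\Gamma(1+\beta)}{2\pi},
\]
and let $V$ be the Vandermonde product. For real $y_1,\dots,y_n$ and positive $\gamma_1,\dots,\gamma_n$ with sum $g$, set
\[
I_N(y;\gamma)=\Bigl\langle\prod_{a=1}^n|\Lambda(y_a)|^{2\gamma_a}\Bigr\rangle_{N,\beta},
\qquad I(y;\gamma)=\lim_{N\to\infty}N^{-g^2/\beta}I_N(y;\gamma).
\]
The limit exists locally uniformly in $y$ and is positive; see section 2.2. By Stirling's formula, the correlation functions $\rho_{n,N}$ of the points $x_j$ then converge locally uniformly to
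\[
\rho_n(y)=\bigl(A_\beta\,\beta^{-\beta}\bigr)^n\,|V(y)|^{2\beta}\,I(y;\beta,\dots,\beta).\tag{1.1}
\]
These are the correlation functions of the process $\mathrm{Sine}_{2\beta}$, of density $1/2\pi$.

Call $\gamma>0$ \emph{admissible} if $\gamma+k\beta\in\Z$ for some integer $k\ge0$. If $\beta=p/q$, always written in lowest terms, the admissible numbers are the positive multiples of $1/q$. If $\beta$ is irrational, they are dense in $(0,\infty)$.

Let $\gamma_1,\dots,\gamma_n$ be admissible and let $y_1<\dots<y_n$. Take the least $k_a\ge0$ with $\gamma_a+k_a\beta\in\Z$, and put
\[
k=k_1+\dots+k_n,\qquad r=g+k\beta .
\]
Attach $k_a$ variables to the point $y_a$, ranging over the domain
\[
D(R):\qquad y_a<t_{a1}<\dots<t_{ak_a}<R_a,\quad a=1,\dots,n .
\]
List all the points in one sequence
\[
(v_1,\dots,v_{n+k})=(y_1,t_{11},\dots,t_{1k_1},\ y_2,t_{21},\dots,t_{2k_2},\ \dots).
\]
Give $v_l$ the charge $c_l=\gamma_a$ if it is $y_a$, and $c_l=\beta$ if it is one of the $t$'s. Then $\sum c_l=r$. Define
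\begin{multline*}
W(v)=\prod_{l<m}(v_m-v_l-\ii0)^{2c_lc_m/\beta}\;e^{\ii\sum c_lv_l}\\
\times\int\prod_{j<j'}(s_{j'}-s_j)^{2/\beta}\prod_{j,l}(\ii v_l-\ii s_j)^{-2c_l/\beta}\;
e^{-\ii\sum s_j}\,ds_1\cdots ds_r.\tag{1.2}
\end{multline*}
Here the $s_j$ run from left to right over the wedge $\Im s=T-|\Re s|$, with any $T>\max|v_l|$, and $\Re s_1<\dots<\Re s_r$. All powers are principal, and $-\ii0$ gives a negative number the argument $-\pi$. The integral converges absolutely. The following is the \textbf{main result} of this note.

\begin{thmA}
For every real $\beta>0$, admissible $\gamma_1,\dots,\gamma_n$ and $y_1<\dots<y_n$,
\[
\prod_{a<b}(y_b-y_a)^{2\gamma_a\gamma_b/\beta}\;I(y;\gamma)
=C\lim_{R_n\to\infty}\cdots\lim_{R_1\to\infty}\int_{D(R)}W(v)\,dt,\tag{1.3}
\]
where all the successive limits exist and
\[
C=\beta^gA_\beta^kA_{1/\beta}^r\prod_{a=1}^n\prod_{j=1}^{k_a}(1-\omega^j).
\]
In particular, for $\beta=p/q$,
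\begin{multline*}
\rho_n(y)=\bigl((-1)^{pq}\,q\,A_\beta^qA_{1/\beta}^p\bigr)^n\\
\times\int dt\int ds\;
\frac{\prod_{l<m}(v_m-v_l-\ii0)^{2\beta}\prod_{j<j'}(s_{j'}-s_j)^{2/\beta}}{\prod_{j,l}(v_l-s_j)^2}\;
e^{\ii\beta\sum v_l-\ii\sum s_j},\tag{1.4}
\end{multline*}
with $np$ variables $s$ and with $q-1$ variables $t$ attached to each $y_a$. The integral over $t$ is the improper integral of \textup{(1.3)}.
\end{thmA}

For $\beta=p/q$ and $\gamma_a=\beta$, Okounkov \cite{Ok} expressed $I$ as a sum over $\lceil n/q\rceil\le l\le n$ of $(lp+lq-n)$-fold integrals. Each of his integrands contains the squared modulus of an infinite series in super-Jack polynomials. Formula (1.4) has one term. It has as many integrations as his term $l=n$, and its integrand is elementary. Formula (1.3) also allows unequal exponents and irrational $\beta$. We do not use the formula of \cite{Ok}.

For $n=2$ and rational $\beta$, an elementary integral for $\rho_2$ was found by Ha \cite{Ha}; see also \cite{LPS}. For integer exponents we have $k=0$, and (1.3) is a form of known results \cite{F1,K,Ma}. For all $\beta$, the function $\rho_2$ was represented by Qu and Valk\'o \cite{QV}, all $\rho_n$ by Assiotis and Najnudel \cite{AN}, and $I(y;\gamma)$ in \cite{CMNN}. Those representations are expectations over a diffusion or a random entire function. Theorem 1 evaluates them, for admissible exponents, by finite-dimensional integrals. The integrand is of Dotsenko--Fateev type \cite{DF}, and a point $y_a$ together with its variables $t_{aj}$ resembles a screened vertex operator of Felder \cite{Fe}.

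The exponent $\beta$ is admissible only when $\beta$ is rational, so Theorem 1 gives no formula for $\rho_n$ at irrational $\beta$. The next two theorems show that the two cases really differ. Let $\chi_{r,s}=L_{-1}^{rs}+\cdots$ be the polynomial in the Virasoro generators $L_{-1},L_{-2},\dots$ which gives the singular vector of level $rs$. It is specified in section 7.1, and $\chi_{0,s}=1$.

\begin{thmB}
Let $\beta=p/q$, $n\ge2$ and $d=pq+p+q$. In the product $\chi_{1,2p+1}\,\chi_{q-1,p+1}$ replace $L_{-k}$ by
\[
D_k=-\sum_{b=2}^n\frac{\partial}{\partial y_b}\circ y_b^{1-k}-\frac\beta4\,\delta_{k,2}.
\]
The resulting operator, of order $d$, annihilates $\rho_n(0,y_2,\dots,y_n)$ wherever the $n$ points are distinct. On the region $y_1<\dots<y_n$ the function $\rho_n$ is real-analytic, and its partial derivatives span a space of dimension at most $d^{\,n-1}$ over the rational functions.
\end{thmB}

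\begin{thmC}
Let $\beta$ be irrational, let $n\ge2$, and fix distinct $y_2,\dots,y_n$. For no $\delta>0$ does the function $y_1\mapsto\rho_n(y)$ satisfy a non-trivial linear differential equation with polynomial coefficients on $(y_2,y_2+\delta)$.
\end{thmC}

For $n=2$, equations of order $d$ were known for integer $\beta$ and for $\beta=1/2$; see Forrester \cite{F2} and also \cite{QV}. We do not claim that $d$ is the least possible order. The passage from singular vectors to differential equations is that of \cite{BPZ}. Bourgade and Huang \cite{BH} used second-order equations of this kind, for ratios of characteristic polynomials, to characterize the sine process at rational $\beta$.

The idea behind Theorem 1 is the following. The function $|\Lambda(y)|^{2\gamma}$ differs from a holomorphic one by a phase which counts the particles to the left of $y$. For admissible $\gamma$ this phase can be removed by summing over $k$-element subsets of the particles, weighted by powers of $\omega$. At $\beta=1/2$ the weights are alternating signs, like the spin variables of \cite{TZ}.

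Section 2 contains the facts that we quote and two lemmas. Section 3 carries out the summation for finite $N$. Section 4 finds the limit of the resulting integrand, and section 5 completes the proof of Theorem 1. Theorems 2 and 3 are proved in sections 7 and 8, by means of a lemma on colliding particles from section 6.

\setcounter{section}{1}
\section{Jack polynomials and the Hua--Pickrell process}

\subsection{Jack polynomials}
Put $\theta=1/\beta$. Let $P_\lambda(\,\cdot\,;\theta)$ be the monic Jack polynomials with Macdonald's parameter $\alpha=1/\theta$. In $m$ variables they are orthogonal for $\langle\cdot\rangle_{m,\theta}$. Let $\varphi(z)=\exp(-\sum_m\pi_mz^m/m)$, and write $P_\lambda[\varphi]$ for the value of $P_\lambda(\,\cdot\,;\theta)$ when the power sums are specialized to the $\pi_m$. The two Cauchy identities \cite[VI.5, VI.10]{M} are
\begin{align*}
\prod_j\varphi(z_j)&=\sum_\lambda(-1)^{|\lambda|}P_{\lambda'}(z;\beta)\,P_\lambda[\varphi],\\
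\prod_j\varphi(u_j)^{-\theta}&=\sum_\lambda P_\lambda(u;\theta)\,P_\lambda[\varphi]
\prod_{\square\in\lambda}\frac{a(\square)+\theta l(\square)+\theta}{a(\square)+\theta l(\square)+1},
\end{align*}
where $a$ and $l$ are the arm and leg lengths. The next lemma is known; compare \cite{MY,Ma}.

\begin{lemma}
Let $\varphi$ be continuous on the closed unit disc, holomorphic and zero-free inside, with $\varphi(0)=1$. For integers $M,r\ge1$ and $0<\varrho<1$,
\[
\Bigl\langle\prod_{j=1}^M(-z_j)^{-r}\varphi(z_j)\Bigr\rangle_{M,\beta}
=b_{M,r}\Bigl\langle\prod_{j=1}^r(\varrho u_j)^{-M}\varphi(\varrho u_j)^{-\theta}\Bigr\rangle_{r,\theta},
\]
where $b_{M,r}=\prod_{l=0}^{r-1}(\theta l+1)_M/(\theta l+\theta)_M$.
\end{lemma}

\begin{proof}
By rotation invariance, only the terms of degree $Mr$ in the Cauchy identities contribute. The polynomials $P_{(r^M)}(z;\beta)=\prod z_j^r$ and $P_{(M^r)}(u;\theta)=\prod u_j^M$ have norm one. By orthogonality, both sides equal $P_{(M^r)}[\varphi]$.
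\end{proof}

\subsection{The limit $N\to\infty$}
Fix $g>0$. We use three known facts.

(i) The quantity $N^{-g^2/\beta}\langle|\Lambda(0)|^{2g}\rangle_{N,\beta}$ has a finite positive limit $a(g)$; see \cite[Lemma 2.6]{AN}.

(ii) Weight the gas by $|\Lambda(0)|^{2g}$ and normalize. These measures can be coupled so that, almost surely and locally uniformly in $y\in\mathbb C$,
\[
e^{-\ii y/2}\Lambda(y)/\Lambda(0)\longrightarrow
\xi(y)=\lim_{L\to\infty}\prod_{x\in\Xi,\ |x|<L}(1-y/x).
\]
Here $\Xi$ is the Hua--Pickrell process. See \cite{LV} and \cite[Propositions 2.7, 2.8]{AN}.

(iii) Let $B_1,B_2$ be independent two-sided Brownian motions, and let $\alpha_\lambda(u)$ be the strong solution of
\[
d\alpha_\lambda=\Bigl(\frac{\beta\lambda}2e^{\beta u/2}-g\sin\alpha_\lambda\Bigr)du
+(\cos\alpha_\lambda-1)\,dB_1+\sin\alpha_\lambda\,dB_2,\qquad\alpha_\lambda(-\infty)=0.
\]
Then $\alpha_\lambda(0)$ is continuous and strictly increasing in $\lambda$, and $\alpha_0=0$. The process $\Xi$ has the law of $\{\lambda:\alpha_\lambda(0)\equiv\Theta\bmod2\pi\}$. Here $\Theta\in[0,2\pi)$ is independent of $B_1,B_2$ and has density proportional to $|1-e^{\ii\Theta}|^{2g}$. See \cite{LV} and \cite[section 2]{QV}. In particular, a given point almost surely does not belong to $\Xi$.

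Under the weighted measure, $|\Lambda(y)/\Lambda(0)|^{2g}$ has mean $1$ for real $y$. By H\"older's inequality, $\prod_{a\ge2}|\Lambda(y_a-y_1)/\Lambda(0)|^{2\gamma_a}$ has norm at most $1$ in $L^{g/(g-\gamma_1)}$. It is therefore uniformly integrable. Rotation invariance, (i) and (ii) now give, locally uniformly in $y$,
\[
N^{-g^2/\beta}I_N(y;\gamma)\longrightarrow
I(y;\gamma)=a(g)\,\E\prod_a|\xi(y_a-y_1)|^{2\gamma_a}>0.\tag{2.1}
\]

\subsection{Equidistribution of the counting function}
Let $\cN(R)$ be the number of points of $\Xi$ in $(0,R]$. The moment equations in the next proof were introduced, for integer $\nu$ and $h=0$, in \cite{QV}.

\begin{lemma}
Let $\tau\in\R\setminus\Z$, and let $G$ be an integrable function of $\Xi$. Then $\E\bigl[G\,e^{2\pi\ii\tau\cN(R)}\bigr]\to0$ as $R\to\infty$.
\end{lemma}

\begin{proof}
We may assume that $G$ is bounded. Put $A=\alpha_R(0)-\Theta$. Then $\cN(R)=\lfloor A/2\pi\rfloor+1$, so $e^{2\pi\ii\tau\cN(R)}=e^{\ii\tau A}\psi(A)$ with $\psi$ bounded and $2\pi$-periodic. The density of $A$ modulo $2\pi$ is bounded uniformly in $R$. Hence $\psi$ may be replaced by a trigonometric polynomial, with an error that is small in $L^2$ uniformly in $R$. Since $0\notin\tau+\Z$, it is enough to prove that $e^{\ii\nu\alpha_R(0)}\to0$ weakly in $L^2$ for each real $\nu\ne0$.

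Consider the variables $\exp(\int h\cdot dB-\frac12\int|h|^2)$, where $h=(h_1,h_2)$ is real, smooth and compactly supported. They span a dense subspace of $L^2$ of the Brownian motions. Let $\E_h$ be the expectation weighted by one of them. By the Cameron--Martin theorem, the weight adds $h_1(\cos\alpha_R-1)+h_2\sin\alpha_R$ to the drift. Put
\[
\phi(u)=Re^{\beta u/2},\qquad f_\nu(u)=\E_h\,e^{\ii\nu(\alpha_R(u)-\phi(u))}.
\]
It\^o's formula gives, for all real $\nu$,
\[
f_\nu'=-(\nu^2+\ii\nu h_1)f_\nu+a_+e^{\ii\phi}f_{\nu+1}+a_-e^{-\ii\phi}f_{\nu-1},
\]
where $a_\pm(u)$ are smooth, bounded and independent of $R$. Thus $|f_\nu|\le1$, and $f_\nu'$ is bounded uniformly in $R$.

Solve this equation on $[-L,0]$ by variation of constants. The last two terms give integrals of $e^{\pm\ii\phi}$ against functions that are Lipschitz uniformly in $R$. One integration by parts yields $|f_\nu(0)|\le e^{-\nu^2L}+C_L/R$. Let $R\to\infty$ and then $L\to\infty$.
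\end{proof}

\section{An identity for finite $N$}

In sections 3--5 the data are those of Theorem 1, and $N>k$. Put $M=N-k$ and $d_N(x)=2\sin(x/2N)$. Write the particles of the $M$-particle gas also as $z_j=e^{\ii x_j/N}$, $|x_j|<\pi N$. Define
\begin{align*}
\Phi_N(v)&=\Bigl\langle\prod_{j=1}^M\prod_{l=1}^{n+k}|d_N(v_l-x_j)|^{2c_l}\,
e^{2\pi\ii c_l\mathbf 1[x_j<v_l]}\Bigr\rangle_{M,\beta},\\
W_N(v)&=\frac{N!\,Z_M(\beta)}{M!\,Z_N(\beta)\,(2\pi N)^k}\;
{\prod_{l<m}}'\bigl(d_N(v_m-v_l)-\ii0\bigr)^{2c_lc_m/\beta}\;\Phi_N(v).
\end{align*}
The prime means that pairs of two $y$'s are omitted.

The minimality of $k_a$ implies that $\omega^j\ne1$ for $1\le j\le k_a$. So we may define the polynomials
\[
Q_a(x)=\prod_{j=1}^{k_a}\frac{1-x\,\omega^{1-j}}{1-\omega^j}.
\]
For a configuration $X$ put
\[
m_a=\#\bigl(X\cap(y_a,R_a)\bigr)-\sum_{b>a}k_b.\tag{3.1}
\]

\begin{prop}
Let $-\pi N<y_1<\dots<y_n<R_n\le\dots\le R_1<\pi N$. Then, with $X=\{x_1,\dots,x_N\}$,
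\[
\int_{D(R)}W_N(v)\,dt=\Bigl\langle\prod_{a=1}^n|\Lambda(y_a)|^{2\gamma_a}\,Q_a(\omega^{m_a})\Bigr\rangle_{N,\beta}.\tag{3.2}
\]
\end{prop}

\begin{proof}
The $t$'s and the $M$ particles in $\Phi_N$ together form a configuration $X$ of $N$ points. The moduli of the factors of $W_N$ combine into the density of $X$ times $\prod|\Lambda(y_a)|^{2\gamma_a}$. So the left side of (3.2) is the average of $\prod|\Lambda(y_a)|^{2\gamma_a}$ times a sum of phases. The sum runs over disjoint sets
\[
S_a=\{t_{a1},\dots,t_{ak_a}\}\subset X\cap(y_a,R_a),\qquad a=1,\dots,n.
\]

We compute the phase, using $e^{2\pi\ii\gamma_b}=\omega^{-k_b}$. A point $x$ outside all the $S_a$ contributes, through $\Phi_N$, the factor
\[
\prod_{t\in S_b}\omega^{\mathbf 1[y_b<x<t]}\tag{3.3}
\]
for every $b$. A difference $v_m-v_l$ with $l<m$ can be negative only if $v_l$ is a point $x$ of some $S_a$ and $v_m\in\{y_b\}\cup S_b$ with $b>a$. For given $x$ and $b$ these differences contribute
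\[
\omega^{k_b\mathbf 1[y_b<x]}\prod_{t\in S_b}\omega^{-\mathbf 1[t<x]},
\]
which is again (3.3). The total phase is therefore $\prod_b\omega^{\iota_b}$. Here $\iota_b$ is the number of pairs $(x,t)$ with
\[
t\in S_b,\qquad x\in X\setminus(S_b\cup\dots\cup S_n),\qquad y_b<x<t.
\]

The number $\iota_b$ does not depend on $S_1,\dots,S_{b-1}$. Fix $S_{b+1},\dots,S_n$. They lie in $(y_b,R_b)$, so $S_b$ is chosen among $m_b$ ordered points, and $\iota_b$ is the inversion number of this choice. The sum of $\omega^{\iota_b}$ over $S_b$ is the Gaussian binomial coefficient
\[
\prod_{j=1}^{k_b}\frac{1-\omega^{m_b+1-j}}{1-\omega^j}=Q_b(\omega^{m_b}),
\]
which depends on $X$ only. Summing over $S_1,S_2,\dots$ in turn gives $\prod_bQ_b(\omega^{m_b})$.

If no choice of the sets exists, take the largest $b$ with $m_b<k_b$. Then $m_b\ge0$, so $Q_b(\omega^{m_b})=0$ and the formula still holds.
\end{proof}

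\section{Asymptotics of the integrand in (3.2)}

\begin{prop}
For fixed $y$ and $R$, uniformly in $t\in D(R)$,
\[
N^{-g^2/\beta}W_N(v)\longrightarrow
\beta^gA_\beta^kA_{1/\beta}^r\prod_{a<b}(y_b-y_a)^{-2\gamma_a\gamma_b/\beta}\;W(v).
\]
\end{prop}

\begin{proof}
For $z=e^{\ii x/N}$ and $|x|,|v|<\pi N$ we have
\[
|d_N(v-x)|^{2c}\,e^{2\pi\ii c\mathbf 1[x<v]}
=e^{\ii\pi c}\,e^{\ii c(v-x)/N}\bigl(1-ze^{-\ii v/N}\bigr)^{2c}.
\]
Since $\sum c_l=r$ is an integer, it follows that
\[
\Phi_N(v)=e^{\ii(M/N)\sum c_lv_l}\Bigl\langle\prod_j(-z_j)^{-r}\varphi(z_j)\Bigr\rangle_{M,\beta},
\qquad\varphi(z)=\prod_l\bigl(1-ze^{-\ii v_l/N}\bigr)^{2c_l}.
\]
Apply Lemma 2.1 and put $\varrho u_j=e^{\ii s_j/N}$. The last average becomes
\[
\frac{b_{M,r}\,r!}{Z_r(\theta)(2\pi N)^r}\int\prod_{j<j'}d_N(s_{j'}-s_j)^{2\theta}
\prod_{j,l}\bigl(1-e^{\ii(s_j-v_l)/N}\bigr)^{-2\theta c_l}\prod_je^{-\ii Ms_j/N}\,ds.\tag{4.1}
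\]
Here $s_j=\sigma_j+\ii h(\sigma_j)$ with $-\pi N<\sigma_1<\dots<\sigma_r<\pi N$, and $h$ is a positive constant.

Deform $h$ linearly into $T-|\sigma|$. The principal powers remain holomorphic during the deformation. Indeed, $\Re d_N(s_{j'}-s_j)>0$, and the contour stays above the cuts $v_l-\ii[0,\infty)$. By Stokes' theorem, the integral can change only through the faces of the simplex. On the faces $\sigma_j=\sigma_{j+1}$ the integrand vanishes. The faces $\sigma_1=-\pi N$ and $\sigma_r=\pi N$ cancel, because the integrand is invariant under
\[
(s_1,\dots,s_r)\mapsto(s_2,\dots,s_r,s_1+2\pi N).
\]
So (4.1) is unchanged.

On the new contour $s/N$ is bounded, and $|\Re(s-v_l)|\le3\pi N/2$ for large $N$. Hence
\[
|Nd_N(s'-s)|\le C|s'-s|,\qquad N\bigl|1-e^{\ii(s-v_l)/N}\bigr|\ge c>0,\qquad
|e^{-\ii Ms/N}|\le e^{T-|\sigma|/2}.
\]
Also $Nd_N(x)\to x$ and $N(1-e^{\ii(s-v)/N})\to\ii v-\ii s$. By dominated convergence, the integral in (4.1), divided by $N^{2\theta r^2-\theta r(r-1)}$, tends to the integral in (1.2), uniformly for bounded $v$. In particular, the latter does not depend on $T$.

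Stirling's formula gives
\[
\frac{b_{M,r}\,r!}{Z_r(\theta)(2\pi N)^r}\sim\beta^rA_{1/\beta}^r\,N^{-\theta r},\qquad
\frac{N!\,Z_M(\beta)}{M!\,Z_N(\beta)(2\pi N)^k}\sim A_\beta^k\,(N\beta)^{-k\beta}.
\]
In the first relation we used
\[
\prod_{l=0}^{r-1}\frac{\Gamma(\theta l+\theta)}{\Gamma(\theta l+1)}=\frac{\beta^r\,\Gamma(1+\theta r)}{r!}.
\]
The primed product in $W_N$ contributes $N^{-\beta k(k-1)-2kg}$. The exponents of $N$ add up to $\theta r^2-\beta k^2-2kg=g^2/\beta$, and those of $\beta$ add up to $r-k\beta=g$.
\end{proof}

\section{Evaluation of $I(y;\gamma)$}

Divide (3.2) by $N^{g^2/\beta}$ and let $N\to\infty$ with $R$ fixed. The left side is handled by Proposition 4.1. On the right we repeat the argument that gave (2.1). The factors $Q_a(\omega^{m_a})$ are bounded. By Hurwitz's theorem they converge almost surely, since $y_1+\Xi$ almost surely avoids the points $y_a$ and $R_a$. We obtain
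\begin{multline*}
\beta^gA_\beta^kA_{1/\beta}^r\prod_{a<b}(y_b-y_a)^{-2\gamma_a\gamma_b/\beta}\int_{D(R)}W\,dt\\
=a(g)\,\E\prod_a|\xi(y_a-y_1)|^{2\gamma_a}\,Q_a(\omega^{m_a}),\tag{5.1}
\end{multline*}
where $m_a$ is given by (3.1) with $X=y_1+\Xi$.

The difference $Q_a(\omega^{m_a})-Q_a(0)$ is a linear combination of the variables $\omega^{j\cN(R_a-y_1)}$, $1\le j\le k_a$. Its coefficients are bounded random variables that do not depend on $R_a$. For these $j$ we have $j\beta\notin\Z$. By Lemma 2.2, the limit $R_1\to\infty$ therefore replaces $Q_1(\omega^{m_1})$ in (5.1) by $Q_1(0)$. The same holds next for $R_2$, and so on.

In the end the right side of (5.1) becomes $I(y;\gamma)\prod_aQ_a(0)$. Since $Q_a(0)=\prod_{j\le k_a}(1-\omega^j)^{-1}$, this proves (1.3).

For $\gamma_a=\beta=p/q$ we have $k_a=q-1$, $r=np$ and $\prod_{j=1}^{q-1}(1-\omega^j)=q$. Each of the $n^2pq$ factors $(\ii v_l-\ii s_j)^{-2}$ gives a sign $-1$. Together with (1.1), this yields (1.4). Theorem 1 is proved.

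For example, let $\beta=1/2$, $n=1$ and $y_1=0$. The integral over $s$ is a sum of two residues, and
\[
W(0,t)=-8\pi\,\frac d{dt}\,\frac{\sin(t/2)}t .
\]
The constant in (1.4) is $1/8\pi^2$, so (1.4) gives $\rho_1=1/2\pi$, as it should. The example also shows that the integral over $t$ need not converge absolutely.

\section{Colliding particles}

Call a measurable function $G$ on $[-1,1]^m$ \emph{regular} if it has the following property. For every subset of the variables, $G$ continues holomorphically in these variables from $(-\frac12,\frac12)$ to the disc $|x|<\frac12$, the others staying in $[-1,1]$. We also require that the supremum $\|G\|$ of the moduli of $G$ and of all these continuations be finite.

Fix signs $\epsilon_1,\dots,\epsilon_m$, and call the set $0<\epsilon_1x_1<\dots<\epsilon_mx_m<1$ a \emph{sector}. Consider the integral over it
\[
J(\sigma)=\int\prod_i|x_i|^{\sigma_i}\,|V(x)|^{2\beta}\,G(x)\,dx,
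\]
and put
\[
E_j=\sigma_1+\dots+\sigma_j+j+\beta j(j-1).
\]
The following lemma is the usual sector decomposition. See \cite{S} for much more about the poles of such integrals.

\begin{lemma}
Let $G$ be regular.

\textup{(a)} The function $J(\sigma)/\prod_j\Gamma(E_j)$ extends to an entire function of $\sigma$. On each compact set it is bounded by a constant times $\|G\|$.

\textup{(b)} The residue of $J$ along $E_j=0$ is a product of two factors. The inner factor is the residue of the same integral with $m=j$ and $G=1$. The outer factor is the integral of the same kind in $x_{j+1},\dots,x_m$, with exponents $\sigma_i+2\beta j$ and with the function $G(0,\dots,0,x_{j+1},\dots,x_m)$.
\end{lemma}

\begin{proof}
Substitute $x_i=\epsilon_i\tau_i\cdots\tau_m$. Then
\[
J=\int_{[0,1]^m}\prod_j\tau_j^{E_j-1}\,H(\tau)\,d\tau,\qquad
H=G\prod_{i<l}(1-\epsilon_i\epsilon_l\tau_i\cdots\tau_{l-1})^{2\beta}.
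\]
Cut each interval at $1/4$. On each of the resulting boxes, $H$ is holomorphic in the variables $\tau_j<1/4$ on discs of radius $1/2$, and is bounded there by $C\|G\|$. Expand $H$ in these variables and integrate term by term. The power $\tau_j^\nu$ gives $4^{-E_j-\nu}/(E_j+\nu)$, and the series converges geometrically. This proves (a).

The residue along $E_j=0$ is obtained by putting $\tau_j=0$ in $H$. Then $x_1=\dots=x_j=0$, and the factors with $i\le j<l$ equal $1$. The integral splits as stated in (b).
\end{proof}

\section{Differential equations at rational temperature}

From now on the letters $k,r,s$ are free again. Differential equations are understood in the sense of distributions.

\subsection{Singular vectors}
The Virasoro generators satisfy $[L_j,L_k]=(j-k)L_{j+k}$ for $j,k\le1$. Let $r,s\ge1$, and consider the Verma module with central charge $13-6(\beta+1/\beta)$ and highest weight $\bigl((s-r\beta)^2-(1-\beta)^2\bigr)/4\beta$. It has a singular vector given by an element $\chi_{r,s}=L_{-1}^{rs}+\cdots$. This element is homogeneous of degree $rs$, where $\deg L_{-k}=k$, and its coefficients are Laurent polynomials in $\beta$. For instance,
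\[
\chi_{1,2}=L_{-1}^2-\tfrac1\beta L_{-2},\qquad
\chi_{1,3}=L_{-1}^3-\tfrac4\beta L_{-2}L_{-1}+\tfrac{4-2\beta}{\beta^2}L_{-3}.
\]
In the Fock module $\mathbb C[p_1,p_2,\dots]$ with parameter $\kappa$, the generator $L_{-k}$, $k\ge1$, acts by
\[
\ell_k=\sum_{j\ge1}j\,p_{j+k}\frac{\partial}{\partial p_j}
+\beta\sum_{j=1}^{k-1}p_jp_{k-j}+\bigl((k-1)(1-\beta)-\kappa\bigr)p_k,
\]
and
\[
\chi_{r,s}(\ell)\,1=0\qquad\text{for}\quad\kappa=s-1-(r-1)\beta.\tag{7.1}
\]
These facts go back to Feigin and Fuchs \cite{FF}. They are Fact 1.1 and Lemma 3.4(1) of \cite{Y}, where one takes $t=1/\beta$, $\alpha=\kappa/\sqrt{2\beta}$ and $a_{-j}=-\sqrt{2\beta}\,p_j$.

\subsection{The gas on the line}
Let $y_2,\dots,y_n$ be distinct non-zero reals, let $\Im w>0$, and let $x\in\R^m$. Define $e$ by the neutrality condition
\[
\frac{\kappa}{2\beta}+n-1+m+2e=1-\frac1\beta.\tag{7.2}
\]
With $\eta$ running over the real variables $y_b$ and $x_j$, put
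\[
\Psi=|w-\bar w|^{2\beta e^2}|w|^{2\kappa e}\,|V(y_2,\dots,y_n,x)|^{2\beta}
\prod_\eta|\eta|^\kappa|\eta-w|^{4\beta e},\qquad
F_{m,\kappa}=\int_{\R^m}\Psi\,dx .
\]
For $\Re\kappa>0$, condition (7.2) gives $|\Psi|\le C\prod(1+x_j^2)^{-1}$, locally uniformly in all the other variables and parameters. So $F_{m,\kappa}$ is continuous in all of them and holomorphic in $\kappa$.

Now let $\eta_i$ run over all the variables $y_b,x_j,w,\bar w$. Give the real ones the charge $e_i=1$, and give $w,\bar w$ the charge $e_i=e$. Put
\[
h(e)=\beta e^2+(1-\beta)e,\qquad
\widehat\cL_j=-\sum_i\Bigl(\eta_i^{j+1}\frac{\partial}{\partial\eta_i}+(j+1)h(e_i)\,\eta_i^j\Bigr).
\]
Let $\cL_j$ be the same sum with the variables $x$ omitted. Both families satisfy the commutation relations above. Since $h(1)=1$, the term belonging to a real variable is the total derivative $-\partial_\eta\circ\eta^{j+1}$.

Specialize $p_j=\sum_ie_i\eta_i^{-j}$. We have
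\[
\frac{\partial\log\Psi}{\partial\eta_i}=\frac{\kappa e_i}{\eta_i}+2\beta\sum_{l\ne i}\frac{e_ie_l}{\eta_i-\eta_l},
\qquad
\frac{\eta^{1-k}-\zeta^{1-k}}{\eta-\zeta}=-\sum_{j=1}^{k-1}\eta^{-j}\zeta^{j-k}.
\]
These two formulas give, for every polynomial $f$ in the $p_j$,
\[
\widehat\cL_{-k}(f\Psi)=(\ell_kf)\,\Psi,\qquad k\ge1.\tag{7.3}
\]

\begin{prop}
Let $\beta$ be irrational, $m\ge r\ge1$, and $\kappa_0=s-1-(r-1)\beta>0$. Then
\[
\chi_{r,s}(\cL)\,F_{m,\kappa_0}=c\,F_{m-r,\,\kappa_0+2\beta r},
\]
with $c$ independent of $y$ and $w$. If $r=1$ and $s$ is odd, then $c=0$.
\end{prop}

\begin{proof}
For large $\Re\kappa$, the functions $f\Psi$ that occur are absolutely continuous in each variable, and their first derivatives are integrable. So the total derivatives in the $x_j$ integrate to zero. By (7.3) and (7.1),
\[
\chi_{r,s}(\cL)\,F_{m,\kappa}=(\kappa-\kappa_0)\int_{\R^m}f\,\Psi\,dx,
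\]
where $f$ is a homogeneous polynomial of degree $rs$ in the $1/\eta_i$, with coefficients polynomial in $\kappa$. The left side is a distribution in $(y,w)$, holomorphic for $\Re\kappa>0$. Its value at $\kappa_0$ is thus the residue of the continuation of $\int f\Psi\,dx$.

We work locally in $(y,w)$. Choose $\delta$ smaller than $|w|$ and all $|y_b|$. Split the integral according to which of the $x_j$ lie in $(-\delta,\delta)$, and integrate out the others. Expand $f$ into monomials, rescale by $\delta$, and divide into sectors. Lemma 6.1 applies with $\sigma_i=\kappa-\nu_i$, where the $\nu_i\ge0$ are integers with sum at most $rs$. At $\kappa=\kappa_0$,
\[
E_j=j\bigl(s+\beta(j-r)\bigr)-\nu_1-\dots-\nu_j.
\]
This is irrational for $j\ne r$. Moreover $E_r\ge0$, with equality only if the monomial involves nothing but the $r$ innermost variables.

For such a monomial, the inner factor in Lemma 6.1(b) is a constant. The integrand of the outer factor is $\Psi$ with $m-r$ variables and exponent $\kappa_0+2\beta r$; note that the value of $e$ in (7.2) is unchanged. The outer domains add up to $\R^{m-r}$. This gives the stated formula.

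For $r=1$ the monomials in question are the $x_j^{-s}$. The two signs of $x_j$ then produce the factor $1+(-1)^s$.
\end{proof}

\subsection{Proof of Theorem 2}
Let $\beta\to p/q$ through irrational values. The functions $F$ are continuous in $\beta$ and positive, so the constants $c$ converge. Take $m=N-n\ge q$. Apply Proposition 7.1 with $(r,s)=(q-1,p+1)$ and with $(r,s)=(1,2p+1)$. At $\beta=p/q$ we get
\[
\chi_{q-1,p+1}(\cL)F_{m,2\beta}=c\,F_{m-q+1,2p},\qquad
\chi_{1,2p+1}(\cL)F_{m-q+1,2p}=0.
\]
For $q=1$ the first relation is trivial. In both relations $2e=1-1/\beta-N$, so the operators $\cL$ are the same. Hence $\chi=\chi_{1,2p+1}\chi_{q-1,p+1}$ annihilates $F=F_{N-n,2\beta}$.

Next we remove the derivatives in $w$. By (7.2), $\Psi$ transforms under real M\"obius maps fixing $0$ as a density of weight $h(e_i)$ in each $\eta_i$ and of weight $1$ at the origin. The $x_j$ have weight one, so the same is true of $F$. Infinitesimally,
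\[
\cL_0F=F,\qquad\cL_1F=0.
\]
Put $\varepsilon=1/4N^2$ and $\widetilde\cL_{-k}=\cL_{-k}+\varepsilon\cL_{2-k}$ for $k\ge1$. Apply a monomial in the $\widetilde\cL_{-k}$ to $F$, and commute $\cL_0$ and $\cL_1$ to the right. The result is the same monomial in the $\cL_{-k}$ plus $\varepsilon$ times terms of lower degree. By induction on the degree,
\[
\chi_\varepsilon(\widetilde\cL)\,F=\chi(\cL)\,F=0,
\]
where the coefficients of $\chi_\varepsilon$ are fixed polynomials in $\varepsilon$, and $\chi_0=\chi$.

In $\widetilde\cL_{-k}$ the coefficients of $\partial_w$ and $\partial_{\bar w}$ vanish at $w=2\ii N$. So this operator restricts to $w=2\ii N$, where it equals
\[
-\sum_b\partial_b\circ(1+\varepsilon y_b^2)\,y_b^{1-k}-\frac{h(e)}{N^2}\,\Re\bigl[(2\ii N)^{2-k}\bigr].
\]
Since $h(e)/N^2\to\beta/4$, this tends to $D_k$ as $N\to\infty$.

The image of the circular gas under $x\mapsto2N\tan(x/2N)$ has density proportional to $|V(\eta)|^{2\beta}\prod(\eta^2+4N^2)^{\beta-1-\beta N}$. So $F$ at $w=2\ii N$ is a constant multiple of its correlation function at $(0,y_2,\dots,y_n)$. This correlation function tends to $\rho_n$ locally uniformly. We conclude that $\chi(D)\rho_n(0,y_2,\dots,y_n)=0$.

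By translation invariance, $D_1$ acts on $\rho_n$ as $\partial_1$. The only monomial of $\chi$ that has order $d$ is $D_1^d$. By symmetry, for each $a$ the derivative $\partial_a^d\rho_n$ is a combination of derivatives of lower order, with coefficients polynomial in the $(y_a-y_b)^{-1}$.

It follows that $\rho_n$ satisfies an elliptic equation with principal part $\sum_a\partial_a^{2d}$ and analytic coefficients. So it is real-analytic where the points are distinct. By induction on the order, every derivative of $\rho_n$ is a rational combination of the $\partial_2^{j_2}\cdots\partial_n^{j_n}\rho_n$ with all $j_b<d$. Theorem 2 is proved.

For $\beta=1$ and $n=2$ the equation is $\partial\,(\partial^2+4y^{-1}\partial+1+2y^{-2})\rho_2=0$. It is indeed satisfied by $1-4y^{-2}\sin^2(y/2)$.

\section{Irrational temperature}

In this section $\beta$ is irrational. We show that the Mellin transform of $\rho_n$ has a pole at each of the points $-\mu_j$, where
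\[
\mu_j=j+\beta j(j+1),\qquad j\ge1.
\]
No two of the $\mu_j$ differ by an integer.

Consider a sector integral of $x_i^\lambda\,|V(0,x)|^{2\beta}G(x)$, with $x_i>0$ and $G$ regular. For it $E_j=\mu_j+\lambda$ if $j\ge i$, and $E_j=\mu_j$ otherwise. By Lemma 6.1, its poles in $\lambda$ are simple. They lie in the sets $-\mu_j-\Z_{\ge0}$, with $j$ at most the number of variables.

\begin{lemma}
The residue $K_j$ at $\lambda=-\mu_j$ of
\[
\frac1{j!}\int_{[-1,1]^j}\ \sum_{i:\,x_i>0}x_i^\lambda\;|V(0,x)|^{2\beta}\,dx
\]
is not zero.
\end{lemma}

\begin{proof}
Call $y$ the variable that carries the power $\lambda$. Let $T(a,b,c)$, with $a+b+c=j-1$, be the part of $K_j$ coming from configurations with $a$ points in $(-1,0)$, $b$ points in $(0,y)$ and $c$ points in $(y,1)$. These numbers are real. The number $T(0,j-1,0)$ is a convergent Selberg integral, so it is positive.

We relate these numbers by the contour argument of \cite{DF}. Take a configuration of type $(a,b,c)$ with $a+b+c=j-2$. Add a variable $x\in(-1,1)$ with the factor $\prod(x'-x+\ii0)^{2\beta}$, where $x'$ runs over $0$ and the $j-1$ other variables. Moving $x$ to the lower unit semicircle shows that the integral over $x$ is a regular function of these $j-1$ variables. So the full integral has no pole at $-\mu_j$.

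On the real line, the factor has the phase $\omega^l$, where $l$ is the number of points $x'<x$. Put $S_l=\sin\pi\beta l$ and $\zeta=e^{\ii\pi\beta}$. Summing over the positions of $x$ gives
\begin{multline*}
\zeta^aS_{a+1}T(a+1,b,c)+\zeta^{2a+b+2}S_{b+1}T(a,b+1,c)\\
+\zeta^{2a+2b+c+4}S_{c+1}T(a,b,c+1)=0.
\end{multline*}
This relation and its complex conjugate yield
\[
T(a+1,b,c)=-\frac{S_{j-a}\,S_{b+1}}{S_{a+1}\,S_{j+b+2}}\;T(a,b+1,c),
\]
and the same with the roles of $a$ and $c$ exchanged. Write $\binom ml_S=\prod_{i=1}^lS_{m+1-i}/S_i$. Then
\[
T(a,b,c)=T_0\,(-1)^{a+c}\binom ja_S\binom jc_S\binom{j+1+b}b_S,\qquad T_0\ne0.
\]

Put $\Pi(z)=\prod_{l=1}^j(1-z\zeta^{j+1-2l})$. The $q$-binomial theorem gives
\[
\sum_a\binom ja_S(-z)^a=\Pi(z),\qquad
\sum_b\binom{j+1+b}b_Sz^b=\frac1{\Pi(z)(1-z\zeta^{j+1})(1-z\zeta^{-j-1})}.
\]
So $K_j/T_0$ is the coefficient of $z^{j-1}$ in $\Pi(z)/\bigl((1-z\zeta^{j+1})(1-z\zeta^{-j-1})\bigr)$. The polynomial part of this function has degree less than $j-1$, so only the two poles contribute:
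\[
\frac{K_j}{T_0}=2\Re\frac{\Pi(\zeta^{-j-1})\,\zeta^{j^2-1}}{1-\zeta^{-2j-2}}
=2^j\,\frac{S_1\cdots S_j}{S_{j+1}}\,\sin\frac{\pi\mu_j}2 .
\]
This is not zero, because $\beta$ is irrational.
\end{proof}

Take $y_2=0$ and $Y=\{y_2,\dots,y_n\}$. Let $\delta>0$ be smaller than $|y_3|,\dots,|y_n|$.

\begin{prop}
The function $\cM(\lambda)=\int_0^\delta y^\lambda\rho_n(y,Y)\,dy$ is meromorphic in the plane. Its poles lie in $\bigcup_j(-\mu_j-\Z_{\ge0})$, and every $-\mu_j$ is a pole.
\end{prop}

\begin{proof}
Define $\cM_N$ in the same way from $\rho_{n,N}$. Then
\[
\cM_N(\lambda)=\int\sum_{x\in X\cap(0,\delta)}x^\lambda\;\rho_{N,N}(Y,X)\,dX,
\]
where $X$ runs over unordered sets of $N-n+1$ points. Fix an integer $m$, and work in the half-plane $\Re\lambda>-m$.

Let $R$ be the minimum of $\delta$ and the $(m+1)$-st smallest $|x|$, $x\in X$. Put $X'=X\cap(-R,R)$, $X''=X\setminus X'$ and $l=\#X'\le m$. If $l<m$, then $R=\delta$ and $X''$ avoids $(-\delta,\delta)$. If $l=m$, then $X''$ is arbitrary and determines $R$. In both cases, given $X''$, the set $X'$ ranges over all $l$-point subsets of $(-R,R)$.

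A point $y\in X''\cap(0,\delta)$ has at least $m$ other points of $X$ in $(-y,y)$. The functions $\rho_{n+m,N}$ are locally bounded uniformly in $N$, so such points have density at most $Cy^m$. Their contribution to $\cM_N$ is holomorphic in the half-plane, and locally bounded uniformly in $N$.

For the points of $X'$, rescale by $R$. Given $X''$, their contribution is
\[
\frac{R^{\lambda+\mu_l}}{l!}\int_{[-1,1]^l}\sum_{x_i>0}x_i^\lambda\,|V(0,x)|^{2\beta}G(x)\,dx,\qquad
G(x)=\frac{\rho_{N,N}(Y,Rx,X'')}{|V(0,Rx)|^{2\beta}}.\tag{8.1}
\]
The factor $R^{\lambda+\mu_l}$ is bounded, locally uniformly in $\lambda$. Indeed, either $R=\delta$, or $l=m$ and $\Re\lambda+\mu_m>0$. The function $G$ is regular. With $k=n-1+l$ and a fixed large $L$, the explicit density gives
\[
\|G\|\le CN^{-\beta k^2}\sup_{y\in\mathbb C,\ |y|\le L}|\Lambda''(y)|^{2\beta k}\;\mathsf p(X'').
\]
Here $\Lambda''$ is $\Lambda$ formed with $X''$, and $\mathsf p$ is the probability density of the gas of $N-k$ particles.

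Let $P>0$. The circular means of the $P$-th power of the modulus of a polynomial increase with the radius. Together with rotation invariance and reflection in the circle, this gives
\[
\langle|\Lambda''(y)|^P\rangle\le e^{P|\Im y|}\langle|\Lambda''(0)|^P\rangle.
\]
By subharmonicity, the supremum of $|\Lambda''|^P$ over $|y|\le L$ is at most its integral over $|y|\le L+1$. So fact (i) of section 2.2 yields $\int\|G\|\,dX''\le C$, uniformly in $N$.

By Lemma 6.1(a), $\cM_N$ is therefore meromorphic in the half-plane, with simple poles in the stated set. Away from this set it is locally bounded uniformly in $N$. By Vitali's theorem, $\cM_N$ converges to a meromorphic continuation of $\cM$, and the residues converge too.

Let $\mu_j<m$, and apply Lemma 6.1(b) to (8.1). The inner factors add up to $K_j$. The factor $R^{\mu_l-\mu_j}$ undoes the rescaling of the outer variables. These variables and $X''$ together run over all sets of $N-n+1-j$ points, decomposed as above with $m-j$ in place of $m$. Hence
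\[
\operatorname*{Res}_{\lambda=-\mu_j}\cM_N
=K_j\lim_{x_1,\dots,x_j\to0}\frac{\rho_{n-1+j,N}(Y,x_1,\dots,x_j)}{|V(0,x_1,\dots,x_j)|^{2\beta}}.
\]
By (2.1), the factor after $K_j$ has a positive limit as $N\to\infty$. Lemma 8.1 shows that $-\mu_j$ is a pole of $\cM$. Since $m$ is arbitrary, the proof is complete.
\end{proof}

We can now prove Theorem 3. Suppose that $u(y)=\rho_n(y,Y)$ satisfies a non-trivial linear equation with polynomial coefficients on $(0,\delta)$. We may decrease $\delta$. After multiplication by a power of $y$, the equation takes the form
\[
\sum_{k=0}^Ly^k\,U_k(y\partial_y)\,u=0,
\]
with polynomials $U_k$ and $U_0\ne0$. Pair it with $y^\lambda$ times a smooth cutoff that equals $1$ near $0$ and vanishes near $\delta$. This is allowed for large $\Re\lambda$, since $u$ is bounded. We find that
\[
\sum_kU_k(-\lambda-k-1)\,\cM(\lambda+k)
\]
is entire. By Proposition 8.2, at $\lambda=-\mu_j$ the terms with $k\ge1$ are holomorphic, while $\cM(\lambda)$ has a pole. Hence $U_0(\mu_j-1)=0$ for every $j$, which contradicts $U_0\ne0$. Theorem 3 is proved.

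\begin{thebibliography}{CMNN}

\bibitem[AN]{AN} T.~Assiotis and J.~Najnudel, \emph{Moments of C$\beta$E field partition function, $\mathsf{Sine}_\beta$ correlations and stochastic zeta}, arXiv:2602.08739.

\bibitem[BH]{BH} P.~Bourgade and J.~Huang, \emph{Loop equations characterize random matrix statistics}, arXiv:2607.07617.

\bibitem[BPZ]{BPZ} A.~A.~Belavin, A.~M.~Polyakov, and A.~B.~Zamolodchikov, \emph{Infinite conformal symmetry in two-dimensional quantum field theory}, Nuclear Phys.~B \textbf{241} (1984), 333--380.

\bibitem[CMNN]{CMNN} R.~Chhaibi, P.-L.~M\'eliot, J.~Najnudel, and A.~Nikeghbali, \emph{Fisher--Hartwig asymptotics and critical moments for the circular beta ensemble}, arXiv:2611.02205.

\bibitem[DF]{DF} Vl.~S.~Dotsenko and V.~A.~Fateev, \emph{Four-point correlation functions and the operator algebra in 2D conformal invariant theories with central charge $c\le1$}, Nuclear Phys.~B \textbf{251} (1985), 691--734.

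\bibitem[F1]{F1} P.~J.~Forrester, \emph{Selberg correlation integrals and the $1/r^2$ quantum many-body system}, Nuclear Phys.~B \textbf{388} (1992), 671--699.

\bibitem[F2]{F2} P.~J.~Forrester, \emph{Differential identities for the structure function of some random matrix ensembles}, arXiv:2006.00668.

\bibitem[Fe]{Fe} G.~Felder, \emph{BRST approach to minimal models}, Nuclear Phys.~B \textbf{317} (1989), 215--236.

\bibitem[FF]{FF} B.~L.~Feigin and D.~B.~Fuchs, \emph{Representations of the Virasoro algebra}, in Representation of Lie groups and related topics, Gordon and Breach, 1990, 465--554.

\bibitem[Ha]{Ha} Z.~N.~C.~Ha, \emph{Fractional statistics in one dimension: view from an exactly solvable model}, Nuclear Phys.~B \textbf{435} (1995), 604--636.

\bibitem[K]{K} J.~Kaneko, \emph{Selberg integrals and hypergeometric functions associated with Jack polynomials}, SIAM J.~Math.\ Anal.\ \textbf{24} (1993), 1086--1110.

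\bibitem[LPS]{LPS} F.~Lesage, V.~Pasquier, and D.~Serban, \emph{Dynamical correlation functions in the Calogero--Sutherland model}, Nuclear Phys.~B \textbf{435} (1995), 585--603.

\bibitem[LV]{LV} Y.~Li and B.~Valk\'o, \emph{Operator level limit of the circular Jacobi $\beta$-ensemble}, Random Matrices Theory Appl.\ \textbf{11} (2022), 2250043.

\bibitem[M]{M} I.~G.~Macdonald, \emph{Symmetric functions and Hall polynomials}, second edition, Oxford University Press, 1995.

\bibitem[Ma]{Ma} S.~Matsumoto, \emph{Two parameters circular ensembles and Jacobi--Trudi type formulas for Jack functions of rectangular shapes}, preprint, 2006.

\bibitem[MY]{MY} K.~Mimachi and Y.~Yamada, \emph{Singular vectors of the Virasoro algebra in terms of Jack symmetric polynomials}, Comm.\ Math.\ Phys.\ \textbf{174} (1995), 447--455.

\bibitem[Ok]{Ok} A.~Okounkov, \emph{On $n$-point correlations in the log-gas at rational temperature}, arXiv:hep-th/9702001.

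\bibitem[QV]{QV} Y.~Qu and B.~Valk\'o, \emph{On the pair correlation function of the $\mathrm{Sine}_\beta$ process}, arXiv:2509.15446.

\bibitem[S]{S} E.~Sussman, \emph{The singularities of Selberg- and Dotsenko--Fateev-like integrals}, arXiv:2301.03750.

\bibitem[TZ]{TZ} R.~Tribe and O.~Zaboronski, \emph{The Ginibre evolution in the large-$N$ limit}, J.~Math.\ Phys.\ \textbf{55} (2014), 063304.

\bibitem[Y]{Y} S.~Yanagida, \emph{Norm of logarithmic primary of Virasoro algebra}, arXiv:1010.0528.

\end{thebibliography}

\end{document}
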